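# THE SIZE OF THE MONOTONIZATION PARAMETER FOR QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In its basic form, the monotonization method of Wu, Bai and Zhang relaxes increasing equality constraints to inequalities and adds $q$ times their sum to the objective function. They asked how large $q$ must be. We study this question for quadratic problems on $[0,1]^n$ that satisfy their assumptions, have integer coefficients bounded by $H$, and have $M$ constraints besides the bounds. For fixed $M\ge3$, the worst-case threshold for exact equivalence grows, as $H\to\infty$, like a power of $H$ whose exponent has order exactly $n^{2M}$. For $M=2$ the order of the exponent lies between $n^3$ and $n^4$. For $M=1$ the threshold is at most $(n+2)H$.

**Keywords** Global optimization, Monotonization, Exact penalty parameter, Quadratic constraints

**2020 MR Subject Classification** 90C26, 90C20, 14P10

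## §1. Introduction

Let $1\le m\le M$. This paper concerns the problem

$$
\begin{aligned}
\min\ & f(x),\\
\text{s.t. }& g_i(x)=0,\quad i=1,\dots,m,\\
& g_i(x)\le0,\quad i=m+1,\dots,M,\\
& x\in X=[0,1]^n,
\end{aligned}\tag{1.1}
$$

where $g_1,\dots,g_m$ are increasing on $X$ and the other $g_i$ are increasing or decreasing. Extending a transformation given in [10] for one linear constraint, Wu, Bai and Zhang [13] associated with it the problem

$$
\begin{aligned}
\min\ & f(x)+qG(x),\qquad G=g_1+\dots+g_m,\\
\text{s.t. }& g_i(x)\ge0,\quad i=1,\dots,m,\\
& g_i(x)\le0,\quad i=m+1,\dots,M,\\
& x\in X.
\end{aligned}\tag{1.2}
$$

This is their problem (3.9) with $T(z)=\sum z_i$ and $r_{i,q}(t)=qt$. If $G$ has positive partial derivatives, then (1.2) is a monotone programming problem for large $q$. They proved that it is also equivalent to (1.1) for large $q$, provided that (1.1) has finitely many global minimizers and each satisfies the second order sufficiency condition. For $M=1$ this proviso is unnecessary. Their paper ends by asking how large $q$ has to be.

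Problem (1.2) is a form of exact penalization. Near one minimizer, the required parameter is controlled by the Lagrange multipliers (see [7] and [13, Theorem 3.1]). For convex mixed-integer quadratic problems with linear constraints, a globally exact parameter of polynomial length exists [6]. With quadratic constraints, repeated squaring produces extremely small numbers and extremely flat zeros (see [3], [8, Example 13] and [9]). However, it spends one constraint on each squaring, so it gives little when $M$ is fixed. Systems of few quadrics are indeed special [1]: a solvable system of $M$ quadratic equations has a solution whose degree and bit size are $n^{O(M)}$, the latter relative to the bit size of the coefficients [5].

We answer the question of [13] for quadratic data and fixed $M\ge3$, up to a factor depending on $M$ in the exponent. Consider the problems that satisfy the assumptions above and have integer coefficients bounded by $H$. Monotonicity holds as soon as $q>(n+2)H$. In contrast, for $n\ge10(M+2)^2$ and all large $H$, the largest threshold $Q$ for equivalence satisfies

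$$
c\,H^{\lfloor n/(5(M+2)^2)\rfloor^{2M}}\le Q\le C\,H^{4^M(n+1)\binom n{M-1}\binom nM},
$$

where $c,C>0$ depend on $n$ and $M$. Both exponents have order $n^{2M}$, however the $M$ constraints are divided into equalities (at least one) and inequalities. For $M=2$ we obtain exponents of orders $n^3$ and $n^4$, which do not match.

The exponent $2M$ arises because the same $M$ constraints can be used twice. On one face of $X$ they produce a regular global minimizer of value $-\eta$, where $\log(1/\eta)$ has order $n^{M+1}\log H$. On another face they produce a feasible point of value $0$. Near that point the objective function can be lowered by $\tau$ at the cost of a violation $\tau^{\Omega(n^{M-1})}$. Taking $\tau=2\eta$ multiplies the two exponents.

Section 2 defines the threshold and proves the upper bound. Section 3 constructs the quadratic systems used on the two faces. Section 4 joins them and proves the lower bound.

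## §2. Threshold of Equivalence

A *quadratic* is a polynomial of degree at most two. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the dimensions, but never on $H$ or on the parameter $B$ of Section 4.

Let $S$ and $S_+$ be the feasible sets of (1.1) and (1.2), and let $f^*$ and $v(q)$ be the optimal values. We always suppose that $S\ne\emptyset$. Note that $G>0$ on $S_+\setminus S$.

**Definition 2.1.** Problem (1.1) has *height at most $H$*, where $H\ge1$, if $f,g_1,\dots,g_M$ are quadratics with integer coefficients of absolute value at most $H$.

**Definition 2.2.** The *threshold* of (1.1) is

$$
q^*=\max\Big\{0,\ \sup_{x\in S_+\setminus S}\frac{f^*-f(x)}{G(x)}\Big\}.\tag{2.1}
$$

For $q>q^*$ the two problems have the same global minimizers. For $0\le q<q^*$ we have $v(q)<f^*$, and no global minimizer of (1.2) is feasible for (1.1).

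The hypotheses of [13, Theorem 3.3] take the following form.

**Assumption 2.1.** On $X$, the functions $g_1,\dots,g_m$ are increasing, the other $g_i$ are monotone, $f$ is positive, and all partial derivatives of $G$ are positive.

**Assumption 2.2.** Problem (1.1) has finitely many global minimizers. Each has Lagrange multipliers for which the Hessian of the Lagrangian is positive on all nonzero critical directions. Here the bounds $0\le x_j\le1$ are treated as inequality constraints.

Under these assumptions $q^*$ is finite, by the exact penalty argument of [13, Theorems 3.1–3.3]. We first make [13, Theorems 2.1 and 3.5] quantitative.

**Proposition 2.1.** *Suppose that (1.1) has height at most $H$ and that Assumption 2.1 holds. Then $f+qG$ is strictly increasing on $X$ for $q>(n+2)H$. If $M=1$, then $q^*\le(n+2)H$.*

**Proof.** The partial derivatives of $G$ are affine and take positive integer values at the vertices of $X$, so they are at least $1$. Those of $f$ are at most $(n+2)H$ in absolute value. This proves the first claim.

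Let $M=1$ and $q>(n+2)H$, and suppose that a minimizer $x$ of (1.2) has $g_1(x)>0$. Then $x\ne0$, because $g_1$ is increasing and $S\neq\emptyset$. Slightly decreasing a positive coordinate of $x$ gives a better feasible point, a contradiction. $\square$

For general $M$ we use discriminants (see [4, Chapter 13] and [12, Theorem 3.1]). For $0\le j\le N$ there is a nonzero square-free integer polynomial $\Delta$ in the coefficients of $j+1$ quadratics in $N$ variables, with the following properties. It vanishes exactly when the homogenized quadratics have a common complex projective zero at which their gradients are linearly dependent. It is homogeneous in each quadratic, and its total degree is

$$D=(N+1)2^j\binom Nj .$$

By Euler's formula, $\Delta$ vanishes if the quadratics themselves have a common zero with dependent gradients.

The degree of $\Delta$ in the constant terms is at most $2^j\binom Nj$. Indeed, the zero set of $\Delta$ is invariant under every linear change $A$ of the homogeneous variables, so $A$ multiplies $\Delta$ by a power of $\det A$. Scalar matrices show that the power is $2D/(N+1)$. The claim follows by taking $A=\operatorname{diag}(a,1,\dots,1)$, which multiplies the constant terms by $a^2$ and the linear terms by $a$.

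Put $d_j=2^j\binom nj$. The next proof follows the deformation method of Jeronimo, Perrucci and Tsigaridas [8], and part (i) is essentially their estimate.

**Lemma 2.1.** *Let $n\ge2M$, and let (1.1) have height at most $H$.*

(i) *The number $f^*$ is a root of a nonzero $P\in\mathbb Z[v]$ of degree at most $d_M$, with coefficients bounded by $CH^{(n+1)d_M}$.*

(ii) *There is a finite set of nonzero polynomials $R\in\mathbb Z[q,v]$, of degree at most $d_{M-1}$ in $v$ and with coefficients bounded by $CH^{(n+1)d_{M-1}}$, such that for each $q\in[0,q^*)$ one of them vanishes at $(q,v(q))$.*

**Proof.** Choose integer quadratics $w_0,\dots,w_M$, positive on $X$, such that

$$\Delta\big(w_0|_F,\ (w_i|_F)_{i\in I}\big)\ne0$$

for every face $F$ of $X$ and every $I\subset\{1,\dots,M\}$ with $|I|\le\dim F$. This only requires avoiding finitely many hypersurfaces in an open cone. The choice depends only on $n$ and $M$.

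We prove (ii). Fix $q\in[0,q^*)$. For $\varepsilon>0$, minimize $f+qG+\varepsilon w_0$ over $X$ subject to

$$g_i+\varepsilon w_i\ge0\quad(i\le m),\qquad g_i-\varepsilon w_i\le0\quad(i>m).$$

Let $x_\varepsilon$ be a minimizer and $v_\varepsilon$ the optimal value. By compactness, along some sequence $\varepsilon\to0$ we have $v_\varepsilon\to v(q)$, and $x_\varepsilon$ tends to a minimizer of (1.2). We may assume that the active set $I\subset\{1,\dots,M\}$ is constant along the sequence, and so is the face $F$ whose relative interior contains $x_\varepsilon$. The limit point is not in $S$, so $|I|\le M-1$.

By the Lagrange multiplier rule, the objective function and the active constraints, restricted to $F$, have dependent gradients at $x_\varepsilon$. If $|I|>\dim F$, we keep only $\dim F$ elements of $I$, and the dependence is then automatic. Hence

$$\Delta\big((f+qG-v+\varepsilon w_0)|_F,\ ((g_i\pm\varepsilon w_i)|_F)_{i\in I}\big)\in\mathbb Z[q,v][\varepsilon]$$

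vanishes at $(q,v_\varepsilon,\varepsilon)$. This polynomial is nonzero, since its coefficient of $\varepsilon^D$ is nonzero by the choice of the $w_i$. Let $R(q,v)$ be its lowest nonzero coefficient. Dividing by the corresponding power of $\varepsilon$ and passing to the limit gives $R(q,v(q))=0$. There are finitely many pairs $(F,I)$, and the bounds on $R$ follow from the degrees of $\Delta$.

For (i), apply the same argument to (1.1), replacing each equality by $|g_i|\le\varepsilon w_i$. At most one of the two resulting inequalities is active, so at most $M$ constraints are active in all. $\square$

**Theorem 2.1.** *Let $n\ge2M$. If (1.1) has height at most $H$ and $q^*$ is finite, then*

$$q^*\le C\,H^{4^M(n+1)\binom n{M-1}\binom nM},$$

*where $C$ depends only on $n$ and $M$.*

**Proof.** We may assume that $q^*>0$. The function $v(q)$ is continuous, so $v(q)\to f^*$ as $q\uparrow q^*$, while $v(q)<f^*$. One polynomial $R$ of Lemma 2.1 vanishes at $(q,v(q))$ along a sequence $q\uparrow q^*$.

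Write $R=(v-f^*)^eR_1$ with $R_1(\cdot,f^*)\not\equiv0$. Then $R_1$ vanishes along the same sequence, so $q^*$ is a root of

$$R_1(q,f^*)=\frac1{e!}\frac{\partial^eR}{\partial v^e}(q,f^*)=\sum_{j=0}^sA_j(f^*)q^j,\qquad A_s(f^*)\ne0.$$

Each $A_j\in\mathbb Z[v]$ has degree at most $d=d_{M-1}$. The absolute values of its coefficients sum to at most $L=CH^{(n+1)d}$.

Let $a_0\prod_i(v-\alpha_i)$ be the primitive minimal polynomial of $f^*=\alpha_1$. It divides $P$. Hence its degree is at most $d_M$, and its Mahler measure satisfies

$$\mathcal M=|a_0|\prod_i\max\{1,|\alpha_i|\}\le CH^{(n+1)d_M}.$$

The resultant $a_0^d\prod_iA_s(\alpha_i)$ is a nonzero integer. Therefore

$$\frac{|A_j(f^*)|}{|A_s(f^*)|}\le|a_0|^d\,|A_j(\alpha_1)|\prod_{i\ge2}|A_s(\alpha_i)|\le L^{d_M}\mathcal M^d\le CH^{2(n+1)d_{M-1}d_M}.$$

Cauchy's bound for the roots of a polynomial completes the proof. $\square$

## §3. Auxiliary Quadratic Systems

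We need $r+1$ quadrics that locally cut out a curve on which one coordinate behaves like the $k^r$-th power of another. The model is the chain $t_{i+1}=t_i^k$ used in [8, 9]. To stay within degree two, we take the powers in the Lagrange multipliers. The device is the completion of squares familiar from the secular equation of the trust region problem [11].

**Lemma 3.1.** *Let $r\ge2$, $k\ge2$ and $N_r=2(r+2)(k(r+3)+1)$. There exist rational quadratics $h_0,\dots,h_r$ on $\mathbb R^{N_r}$, two coordinate functions $t_1$ and $t_{r+1}$, and an analytic curve $\gamma(\tau)$, defined near $0$ and with $u^0=\gamma(0)$ rational, such that*

(i) *$\nabla h_1(u^0),\dots,\nabla h_r(u^0)$ are linearly independent;*

(ii) *$h_0,\dots,h_r$ vanish on $\gamma$, and for some $\beta>0$,*
$$t_1(\gamma(\tau))=\tau,\qquad t_{r+1}(\gamma(\tau))=\beta\tau^{k^r}(1+O(\tau));$$

(iii) *$h_0(u)\ge c\,|u-\gamma(t_1(u))|^2$ for all $u$ near $u^0$ with $h_1(u)=\dots=h_r(u)=0$.*

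**Proof.** *Step 1. Rational expressions that are affine in a parameter.* Let

$$y=(t_1,\dots,t_{r+1},\zeta),\qquad\hat y=(1,y),\qquad\sigma=|y|^2-1,\qquad t_0=t_1+t_2.$$

Throughout the proof $j$ ranges over $\{2,\dots,2k+1\}$. Put

$$\Pi(s)=\prod_j(j+s),\qquad\Gamma(s)=\sum_j\frac1{j+s}.$$

For $0\le i\le r$, let $c_{ij}=1$ if $i\ne1$, and let $c_{1j}=j-1$. Define

$$\Phi_0=0,\qquad\Phi_1(s,y)=-(1+s)s^k\sigma,\qquad\Phi_i(s,y)=(t_{i+1}-s^k)^2\quad(2\le i\le r).$$

Since $|y|^2\ge t_i^2/2$, we have $(j+t_i)^2+\sigma\ge j^2/3-1>0$. The quadratic part of this polynomial is positive definite, so the polynomial is a positive definite form in $\hat y$. Hence, for a small rational $\theta>0$, the symmetric matrices $A_{ij}$ defined by

$$\hat y^TA_{ij}\hat y=c_{ij}\big((j+t_i)^2+\sigma\big)-\theta\frac{\Phi_i(-j,y)}{\Pi'(-j)}\tag{3.1}$$

are all positive definite. Let $\alpha>0$ be their least eigenvalue, and write $\|z\|_{ij}^2=z^TA_{ij}z$.

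Introduce variables $z_{ij}\in\mathbb R^{r+3}$ and set

$$L_i(s)=\sum_j\left[(j+s)\Big\|z_{ij}-\frac{\hat y}{j+s}\Big\|_{ij}^2-c_{ij}\frac{(s-t_i)^2+\sigma}{j+s}\right]+\theta\frac{\Phi_i(s,y)}{\Pi(s)}.$$

As a function of $s$, this has at most simple poles, and (3.1) says that every residue is zero. Moreover $\Phi_i/\Pi$ is bounded as $s\to\infty$. Thus $L_i$ is affine in $s$, with slope $\sum_j(\|z_{ij}\|_{ij}^2-c_{ij})$. Both of its coefficients are rational quadratics in $(y,z)$.

*Step 2. Definition of the $h_i$.* For $\lambda=(\lambda_1,\dots,\lambda_r)$ near $0$, put $\lambda_0=\lambda_1+\lambda_2$ and $\nu=1+\lambda_1$. Let

$$\beta_{1j}=1-\theta\frac{(-j)^k}{\Pi'(-j)},\qquad\beta_{ij}=-1\quad(i\ne1),$$

and fix an integer

$$\rho\ge\max\Big\{16k,\ \alpha^{-1}\sum_{i,j}\beta_{ij}^2\Big\}.\tag{3.2}$$

Define

$$
\begin{aligned}
\mu(\lambda)&=\rho\lambda_2+\Gamma(\lambda_1)-\Gamma(\lambda_0)+\sum_{i=2}^r\big(\Gamma(0)-\Gamma(\lambda_i)\big)-\theta\frac{\lambda_1^k}{\Pi(\lambda_1)}\\
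&=\rho\lambda_2+(r-1)\Gamma(0)+\sum_{i,j}\frac{\beta_{ij}}{j+\lambda_i}.
\end{aligned}
$$

Then $\mu(0)=0$ and $\frac{\partial\mu}{\partial\lambda_2}(0)=\rho-2\Gamma'(0)>0$.

Let a superscript $(0)$ denote the first component of a vector in $\mathbb R^{r+3}$. Put

$$\ell=t_2+\frac1\rho\Big((r-1)\Gamma(0)+\sum_{i,j}\beta_{ij}z_{ij}^{(0)}\Big),\qquad e_{ij}=z_{ij}-\frac{\hat y}{j+\lambda_i}.$$

The affine function $\ell$ does not involve $\lambda$, and for every $\lambda$,

$$\ell=t_2-\lambda_2+\frac{\mu(\lambda)}\rho+\frac1\rho\sum_{i,j}\beta_{ij}e_{ij}^{(0)}.\tag{3.3}$$

Let $w=(y,(z_{2j})_j)$, and consider the positive definite form $K(w)=\rho|y|^2+\sum_j\|z_{2j}\|_{2j}^2$. Let $w'$ be a new vector variable of the same size as $w$. Then $u=(y,z,w')$ has $N_r$ components. Define

$$
\begin{aligned}
L(\lambda,u)={}&L_0(\lambda_0)+\frac{L_1(\lambda_1)}\nu+\sum_{i=2}^rL_i(\lambda_i)+\Big(\rho\lambda_2+\frac{2k}\nu+(r-1)\Gamma(0)\Big)\sigma\\
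&+\frac{K(w'-\nu w)-(\rho+2k)(\lambda_1-t_1)^2}\nu+\rho\ell^2.
\end{aligned}\tag{3.4}
$$

In $L_2(\lambda_2)+\rho\lambda_2\sigma$, the coefficient of $\lambda_2$ is $K(w)-\rho-2k$. The fraction in the second line of (3.4) is a combination of $\nu$, $1$ and $1/\nu$, in which $\nu$ has this same coefficient. Since $\lambda_2+\nu=1+\lambda_0$, we obtain

$$L(\lambda,u)=h_0(u)+\frac1\nu h_1(u)+\lambda_0h_2(u)+\sum_{i=3}^r\lambda_ih_i(u)\tag{3.5}$$

with rational quadratics $h_i$. In particular,

$$
\begin{aligned}
h_1&=L_1(-1)+K(w')-(\rho+2k)(1+t_1)^2,\\
h_2&=\sum_j\|z_{0j}\|_{0j}^2+K(w)-\rho-4k,\\
h_i&=\sum_j\|z_{ij}\|_{ij}^2-2k\qquad(i\ge3).
\end{aligned}
$$

We also need a second form of $L$. Collect the multiples of $\sigma$ in (3.4), using $\frac{j-1}{\nu(j+\lambda_1)}=\frac1\nu-\frac1{j+\lambda_1}$. This gives

$$L=\mu(\lambda)\sigma+Z+\rho\ell^2+\theta\sum_{i=2}^r\frac{(t_{i+1}-\lambda_i^k)^2}{\Pi(\lambda_i)}-\sum_{i=0}^r\chi_i\,(\lambda_i-t_i)^2.\tag{3.6}$$

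Here $\chi_i=\Gamma(\lambda_i)$ for $i\ne1$, $\chi_1=(\rho+4k)/\nu-\Gamma(\lambda_1)$, and

$$Z=\sum_{i\ne1}\sum_j(j+\lambda_i)\|e_{ij}\|_{ij}^2+\sum_j\frac{j+\lambda_1}\nu\|e_{1j}\|_{1j}^2+\frac{K(w'-\nu w)}\nu.$$

For $\lambda$ near $0$ we have $Z\ge\alpha\sum_{i,j}|e_{ij}|^2$ and $0<\Gamma(\lambda_i)\le2k$.

*Step 3. Proof of (i) and (ii).* The map

$$\lambda\mapsto\big(\lambda_1,\ \mu(\lambda),\ \lambda_3-\lambda_2^k,\ \dots,\ \lambda_r-\lambda_{r-1}^k\big)\tag{3.7}$$

is an analytic local diffeomorphism at $0$. Let $\lambda(\tau)$ be the preimage of $(\tau,0,\dots,0)$. After substituting $\lambda_1=\tau$ and $\lambda_{i+1}=\lambda_i^k$ for $2\le i<r$, the equation $\mu=0$ becomes

$$\lambda_2\,U(\tau,\lambda_2)=\theta\tau^k/\Pi(\tau),$$

where $U$ is analytic and $U(0,0)>0$. Thus $\lambda_2(\tau)$ is a positive multiple of $\tau^k(1+O(\tau))$.

With $\lambda=\lambda(\tau)$, define $\gamma(\tau)$ by

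$$t_i=\lambda_i\ \ (1\le i\le r),\quad t_{r+1}=\lambda_r^k,\quad\zeta=\Big(1-\sum_{i=1}^{r+1}t_i^2\Big)^{1/2},\quad z_{ij}=\frac{\hat y}{j+\lambda_i},\quad w'=\nu w.$$

Then $\gamma(0)$ is rational, and $t_{r+1}=\lambda_2^{k^{r-1}}$ has the required form.

Fix $u=\gamma(\tau)$. Then $\sigma=0$, and $\ell=0$ by (3.3). By (3.6), the function $L(\cdot,u)$ and its gradient vanish at $\lambda(\tau)$. Since $(1/\nu,\lambda_0,\lambda_3,\dots,\lambda_r)$ are local coordinates for $\lambda$, formula (3.5) shows that every $h_i(u)$ is zero. This proves (ii).

Among $h_1,\dots,h_r$, the variable $w'$ occurs only in $h_1$, the $z_{0j}$ only in $h_2$, and the $z_{ij}$ with $i\ge3$ only in $h_i$. Each occurs through a positive definite form and is nonzero at $u^0$. This proves (i).

*Step 4. Proof of (iii).* Let $u$ be near $u^0$ with $h_1(u)=\dots=h_r(u)=0$. By (3.5), $L(\lambda,u)=h_0(u)$ for every $\lambda$ near $0$.

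Choose $\lambda_i=t_i$ for $i=1,3,\dots,r$, and determine $\lambda_2$ from $\mu(\lambda)=0$ by the implicit function theorem. Then $\lambda_0-t_0=\lambda_2-t_2$, so the last sum in (3.6) is at most $4k(\lambda_2-t_2)^2$. By (3.3), the Cauchy–Schwarz inequality and (3.2),

$$(\lambda_2-t_2)^2\le\frac2\rho\big(\rho\ell^2+Z\big).\tag{3.8}$$

Since $\rho\ge16k$, we conclude that

$$h_0(u)\ge\frac12\big(Z+\rho\ell^2\big)+\theta\sum_{i=2}^r\frac{(t_{i+1}-\lambda_i^k)^2}{\Pi(\lambda_i)}.$$

Put $\delta=h_0(u)^{1/2}$. By this inequality and (3.8), the quantities

$$e_{ij},\qquad w'-\nu w,\qquad\lambda_i-t_i,\qquad t_{i+1}-\lambda_i^k\ \ (i\ge2)$$

are all $O(\delta)$. Differentiating (3.6) in $\lambda_2$ with $u$ fixed gives $0=\frac{\partial\mu}{\partial\lambda_2}\sigma+O(\delta)$. Hence $\sigma=O(\delta)$ as well.

The local diffeomorphism (3.7) now gives $|\lambda-\lambda(t_1)|=O(\delta)$. Therefore the $t$-coordinates of $u$ and $\gamma(t_1)$ differ by $O(\delta)$. The same holds for $\zeta$, because $\sigma=O(\delta)$ and $\zeta$ is near $1$. It then holds for $z$ and $w'$. This proves (iii). $\square$

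**Remark 3.1.** For $r=1$, take $u=(t_1,t_2)$, $h_0=0$, $h_1=t_2-t_1$ and $\gamma(\tau)=(\tau,\tau)$. Then (i)–(iii) hold with $N_1=2$ and with the exponent $1$ in place of $k^r$.

## §4. Lower Bound

Fix $M\ge2$ and $k\ge2$. Put $\kappa=k^{M-1}$ if $M\ge3$, and $\kappa=1$ if $M=2$. We first construct a regular minimizer with a very small negative value.

**Lemma 4.1.** *Let $n_1\ge N_M+k$. There exist rational quadratics $h_1,\dots,h_M$ on $\mathbb R^{n_1}$, a rational common zero $a^0$ at which their gradients are independent, and a neighbourhood $U$ of $a^0$ with the following property. There is a family $F_B=F^{(0)}+BF^{(1)}+B^2F^{(2)}$, where the $F^{(i)}$ are rational quadratics, such that for all large $B$,*

$$F_B(a)+CB^2\sum_{i=1}^M|h_i(a)|\ge-\eta+c\,|a-a_B|^2\qquad(a\in U).\tag{4.1}$$

*Here $a_B$ is a common zero of the $h_i$, $a_B\to a^0$ as $B\to\infty$, $F_B(a_B)=-\eta$, and*

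$$0<\eta\le CB^{-2k^{M+1}}.\tag{4.2}$$

**Proof.** Apply Lemma 3.1 with $r=M$. Let $l=n_1-N_M\ge k$, and write $a=(u,v)$ with $v\in\mathbb R^l$. Put $a^0=(u^0,0)$ and $v_0=1$, and define

$$W_B=\sum_{j=1}^l(Bv_j-v_{j-1})^2+(t_1-v_l)^2,\qquad F_B=h_0+W_B-c_0t_{M+1}^2.$$

The small rational number $c_0>0$ is chosen below.

Let $\varepsilon=B^{-l}$, $\bar v=(B^{-1},\dots,B^{-l})$ and $\bar a=(\gamma(\varepsilon),\bar v)$. Then $W_B$ is a quadratic form in $(t_1-\varepsilon,v-\bar v)$, and for $B\ge3$,

$$W_B\ge(B-1)^2|v-\bar v|^2+(t_1-v_l)^2\ge|v-\bar v|^2+\tfrac12(t_1-\varepsilon)^2.\tag{4.3}$$

In particular, $W_B-|v|^2-\frac12t_1^2$ is convex in $(t_1,v)$.

Near $u^0$ the equations $h_1=\dots=h_M=0$ define a manifold. It contains $\gamma$, so it has a chart in which $t_1$ is a coordinate. On this manifold $h_0+\frac12t_1^2\ge c|u-u^0|^2$, by Lemma 3.1. Hence, for small $c_0$, the function $h_0+\frac12t_1^2-c_0t_{M+1}^2$ is strongly convex on a small closed ball of the chart centred at $u^0$. Let $V$ be the product of this ball with $\{|v|\le1\}$. In the chart, $F_B$ is strongly convex on $V$, uniformly in $B$.

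By (4.3) and Lemma 3.1(iii), we have $h_0+W_B\ge c_1|a-\bar a|^2$ on $V$, where $c_1>0$ is independent of $B$ and $c_0$. Take $c_0\le c_1/4$, and put $\bar t=t_{M+1}(\gamma(\varepsilon))>0$. Then

$$F_B(\bar a)=-c_0\bar t^{\,2},\qquad F_B(a)\ge\tfrac12c_1|a-\bar a|^2-2c_0\bar t^{\,2}\quad(a\in V).$$

So the minimum $-\eta$ of $F_B$ on $V$ satisfies $c_0\bar t^{\,2}\le\eta\le2c_0\bar t^{\,2}$. Since $\bar t\le C\varepsilon^{k^M}$ and $l\ge k$, this gives (4.2).

The minimizer $a_B$ is within $O(\bar t)$ of $\bar a$, and therefore tends to $a^0$. Strong convexity gives (4.1) on $V$. Finally, by the independence of the gradients, every $a$ in a fixed neighbourhood $U$ of $a^0$ is within $C\sum_i|h_i(a)|$ of a point of $V$. Since $F_B$ has Lipschitz constant $O(B^2)$ on bounded sets, (4.1) holds on $U$. $\square$

Next we construct a very flat isolated zero.

**Lemma 4.2.** *Let $n_2=N_{M-1}$. There exist rational quadratics $\tilde h_1,\dots,\tilde h_M,\tilde F$ on $\mathbb R^{n_2}$, a continuous curve $b(\tau)$ with $b^0=b(0)$ rational, and a neighbourhood $\tilde U$ of $b^0$, such that*

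(i) *$b^0$ is the only common zero of the $\tilde h_i$ in $\tilde U$, $\tilde F(b^0)=0$, and $\nabla\tilde h_1(b^0)\ne0$;*

(ii) *$\tilde h_M\ge-C\sum_{i<M}|\tilde h_i|$ on $\tilde U$;*

(iii) *for small $\tau>0$, at the point $b(\tau)$ we have $\tilde h_i=0$ for $i<M$, $0<\tilde h_M\le C\tau^{2\kappa}$, and $\tilde F=-\tau$.*

**Proof.** Take the system $\tilde h_0,\dots,\tilde h_{M-1}$ given by Lemma 3.1, or by Remark 3.1, with $r=M-1$. Set

$$\tilde h_M=\tilde h_0+t_M^2,\qquad\tilde F=-t_1,\qquad b(\tau)=\gamma(\tau).$$

Part (iii) is immediate. On the manifold $\tilde h_1=\dots=\tilde h_{M-1}=0$ we have $\tilde h_M\ge0$ near $b^0$. Equality forces the point to lie on $\gamma$ and to have $t_M=0$, so the point is $b^0$. This gives (i). Part (ii) follows because the distance to the manifold is at most $C\sum_{i<M}|\tilde h_i|$ near $b^0$. $\square$

**Theorem 4.1.** *Let $M\ge2$, $1\le m\le M$, $k\ge2$ and $n\ge5k(M+2)^2$. There exist integer quadratics $g_1,\dots,g_M$ and a constant $c>0$ such that, for every sufficiently large $H$, there is an objective function $f$ for which*

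(i) *problem (1.1) has height at most $H$ and satisfies Assumptions 2.1 and 2.2;*

(ii) *its global minimizer is unique, and the gradients of the active constraints, bounds included, are linearly independent there;*

(iii) *$q^*\ge c\,H^{k^{M+1}(2\kappa-1)}$.*

*In particular, $q^*\ge cH^{k^{2M}}$ if $M\ge3$, and $q^*\ge cH^{k^3}$ if $M=2$.*

**Proof.** *Step 1. Normalization.* We have

$$N_M+k+N_{M-1}+1\le4k(M+2)^2+k+4M+7\le n.$$

So we can apply Lemmas 4.1 and 4.2 with $n_1+n_2+1=n$.

Choose a rational basis of $\mathbb R^{n_1}$ on which the derivative of $h_1$ at $a^0$ is positive. Scale it down and use it for an affine change of variables. We may then assume that $a^0$ is the centre of $[0,1]^{n_1}$, that this cube lies in $U$, and that all partial derivatives of $h_1$ are positive on it. Do the same for $b^0$, $\tilde U$ and $\tilde h_1$.

Now $h_1(0)<0$ and $\tilde h_1(0)<0$. After multiplying $\tilde h_1$ by a positive integer, we may assume that $\tilde h_1(0)<h_1(0)$. These changes are independent of $B$ and affect only the constants in the two lemmas.

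*Step 2. The problem.* Write $x=(a,b,\xi)\in X$. For quadratics $\varphi(a)$ and $\tilde\varphi(b)$, define

$$[\varphi,\tilde\varphi](x)=\varphi(a)+\tilde\varphi(b)-(1-\xi)\varphi(0)-\xi\tilde\varphi(0).$$

This quadratic equals $\varphi(a)$ at $(a,0,1)$ and $\tilde\varphi(b)$ at $(0,b,0)$.

Let $\pi_i=[h_i,\tilde h_i]$. By Step 1, all partial derivatives of $\pi_1$ are positive on $X$. For $2\le i<M$, add a large integer multiple of $(h_1,\tilde h_1)$ to $(h_i,\tilde h_i)$. This again changes only constants in the lemmas, and afterwards $\pi_1,\dots,\pi_{M-1}$ all have positive partial derivatives on $X$. Put

$$\Psi=\sum_{i<M}\pi_i,\qquad\omega=\xi(1-\xi)+(1-\xi)\sum_ja_j+\xi\sum_jb_j.$$

Note that $\omega\ge0$ on $X$. For a large integer $B$, define

$$
\begin{aligned}
g_1&=\pi_M+D_1\omega+D_2\Psi,\\
g_{i+1}&=\pi_i\quad(1\le i<m),\qquad g_{i+1}=-\pi_i\quad(m\le i<M),\\
f&=[F_B,\tilde F]+D_3B^2(\omega+\Psi).
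\end{aligned}
$$

The positive integers $D_1,D_2,D_3$ are chosen in this order, independently of $B$. Step 3 specifies $D_1$ and $D_3$. We take $D_2\ge D_1$ so large that $g_1$ has positive partial derivatives on $X$. The constraints then satisfy Assumption 2.1.

*Step 3. The global minimizer.* The point $x^*=(a_B,0,1)$ is feasible, and $f(x^*)=-\eta$. Let $x$ be any feasible point. Then

$$\Psi=\sum_{i<M}|\pi_i|,\qquad\pi_M=-D_1\omega-D_2\Psi.\tag{4.4}$$

Suppose that $\xi\le\frac12$. Then $\xi+\sum_ja_j\le2\omega$, so $|\pi_i(x)-\tilde h_i(b)|\le C\omega$ for all $i$. Lemma 4.2(ii) gives $\pi_M\ge-C_1(\omega+\Psi)$, where $C_1$ is independent of the $D_i$. Choose $D_1>C_1$. Then (4.4) forces $\omega=\Psi=0$. Hence $a=0$, $\xi=0$, and all $\tilde h_i(b)$ vanish. By Lemma 4.2(i), $x=(0,b^0,0)$, and $f(x)=0>-\eta$.

Suppose that $\xi\ge\frac12$. Then $1-\xi+\sum_jb_j\le2\omega$. Together with (4.4), this gives

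$$\sum_{i=1}^M|h_i(a)|\le C(\omega+\Psi),\qquad[F_B,\tilde F](x)\ge F_B(a)-CB^2\omega.$$

By (4.1), for a constant $C_2$ independent of $D_3$,

$$f(x)\ge-\eta+c|a-a_B|^2+(D_3-C_2)B^2(\omega+\Psi).$$

Choose $D_3\ge C_2+1$. Since $|b|^2+(1-\xi)^2\le2\omega$, we obtain

$$f(x)\ge-\eta+c\,|x-x^*|^2.\tag{4.5}$$

Thus $x^*$ is the unique global minimizer, and $f^*=-\eta$.

At $x^*$ the active bounds are those on $b$ and $\xi$. Since $\nabla_a\omega(x^*)=0$, the vectors $\nabla_ag_i(x^*)$ are obtained from the independent vectors $\nabla h_i(a_B)$ by an invertible linear transformation. This proves (ii).

By (4.5), $x^*$ is also a local minimizer of $f-c|x-x^*|^2$ on $S$. Apply to this function the second order necessary condition, which holds when the active gradients are independent (see [2, Chapter 4]). It gives multipliers for which the Hessian of the Lagrangian of (1.1) is at least $2c|d|^2$ on every critical direction $d$. Hence Assumption 2.2 holds.

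*Step 4. The threshold.* Let $\bar x=(0,b(2\eta),0)$, which lies in $X$ for large $B$. By Lemma 4.2(iii),

$$g_i(\bar x)=0\quad(i\ge2),\qquad0<g_1(\bar x)\le C\eta^{2\kappa},\qquad f(\bar x)=-2\eta.$$

So $\bar x\in S_+\setminus S$. By (2.1) and (4.2),

$$q^*\ge\frac{f^*-f(\bar x)}{g_1(\bar x)}\ge c\,\eta^{1-2\kappa}\ge c\,B^{2k^{M+1}(2\kappa-1)}.\tag{4.6}$$

Multiply $f$ and all $g_i$ by a common denominator, which is independent of $B$. Then add an integer of size $O(B^2)$ to $f$ to make it positive on $X$. The threshold is unchanged, and the height is at most $C_3B^2$. Taking $B=\lfloor(H/C_3)^{1/2}\rfloor$ proves (i) and (iii). $\square$

Let $Q(n,m,M,H)$ be the largest threshold among the problems of height at most $H$ that satisfy Assumptions 2.1 and 2.2. Put

$$E(n,m,M)=\limsup_{H\to\infty}\frac{\log Q(n,m,M,H)}{\log H}.$$

**Corollary 4.1.** *Let $1\le m\le M$ and $n\ge10(M+2)^2$. If $M\ge3$, then*

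$$\Big\lfloor\frac n{5(M+2)^2}\Big\rfloor^{2M}\le E(n,m,M)\le4^M(n+1)\binom n{M-1}\binom nM,$$

*so that $E(n,m,M)=\Theta(n^{2M})$ for fixed $M$. If $M=2$, then $\lfloor n/80\rfloor^3\le E(n,m,2)\le8n^4$.*

**Proof.** Combine Theorem 2.1 with Theorem 4.1 for $k=\lfloor n/(5(M+2)^2)\rfloor$. $\square$

**Remark 4.1.** In Theorem 4.1 the constraints do not depend on $H$, and their active gradients at $x^*$ are uniformly independent. The Lagrange multipliers are therefore $O(H)$. So a parameter of size $O(H)$ already gives both monotonicity and the local exactness of [13, Theorem 3.1]. The large threshold comes from the nonoptimal feasible point $(0,b^0,0)$, on which Assumption 2.2 places no condition. The gap $\eta$ is very small, so the theorem concerns exact equivalence and not approximation.

**Remark 4.2.** The nonlinear functions $r_{i,q}$ allowed in [13] do not remove the obstruction. Replace the objective function of (1.2) by $f+\sum_{i\le m}r_{i,q}(g_i)$, with differentiable $r_{i,q}$. If $x^*$ remains a global minimizer, then

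$$r_{1,q}(g_1(\bar x))-r_{1,q}(0)\ge f^*-f(\bar x).$$

By the mean value theorem, $r_{1,q}'$ must somewhere be at least the right side of (4.6).

The case of two constraints remains open: Corollary 4.1 does not decide where the order of $E(n,m,2)$ lies between $n^3$ and $n^4$.
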